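\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Exact recovery by weighted basis-pursuit,\\ one coordinate at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ga\"iffas and Lecu\'e proved that weighted basis-pursuit recovers a sparse vector from Gaussian measurements whenever the weights are accurate enough, even if they are computed from the data. We give a short elementary proof of this theorem, with explicit constants and under a weaker condition on the weights. The proof uses one orthogonal projection for each index of the support, and two scalar tail bounds. We also show, with a $2\times2$ example, that the uniqueness statement in the matrix completion part of their paper does not hold.
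\end{abstract}

\section{Introduction}

Compressed Sensing deals with the recovery of a sparse vector from few linear measurements. The standard decoder is basis-pursuit \cite{CDS,CRT}, which returns a vector of least $\ell_1$-norm among those that fit the data. Cand\`es, Wakin and Boyd \cite{CWB} found that it often helps to run this decoder again, with weights built from its first output. The main theorem of Ga\"iffas and Lecu\'e \cite[Theorem~2]{GL} gives a level of accuracy of the weights that makes the second run exact. Our purpose is to prove this theorem by much simpler means. Section~\ref{sec:cs} contains the statements and a comparison with earlier arguments. Section~\ref{sec:mc} is a separate remark on the matrix completion results of \cite{GL}. The proofs are collected in Section~\ref{sec:proofs}, and they rely on none of the works cited.

\section{Weighted basis-pursuit with Gaussian measurements}
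\label{sec:cs}

Throughout this section, $A$ is an $m\times N$ matrix with independent $N(0,1/m)$ entries. We write $|\cdot|_p$ for the $\ell_p$-norm and $t_I$ for the restriction of $t\in\R^N$ to $I\subset\{1,\ldots,N\}$. Given weights $w\in[0,\infty)^N$, the weighted decoder is
\begin{equation}
  \label{eq:decoder}
  \Delta_w(y)\in\argmin_{t\in\R^N}\big(|t|_{1,w} : At=y\big),
  \qquad |t|_{1,w}=\sum_{i=1}^N\frac{|t_i|}{w_i},
\end{equation}
where $0/0=0$ and $a/0=\infty$ for $a>0$. The notation $\Delta_w(Ax)=x$ means that $x$ is the only minimizer in \eqref{eq:decoder} for $y=Ax$. As noted in \cite{GL}, this requires the weights to be positive on the support of $x$. Any condition on $(1/w)_I$ below is understood to include $w_i>0$ for all $i\in I$.

\subsection{The recovery theorem}

Here is Theorem~2 of \cite{GL}, in which the numerical constants, left unspecified there, take the values $c_0=32$, $c_1=1/6$ and $c_2=1/16$.

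\begin{theorem}[Ga\"iffas and Lecu\'e]
  \label{thm:GL}
  Let $x\in\R^N$ have support $I$ of size $s\geq1$. Suppose that $C,\mu>0$ and $0<\delta<1$ satisfy
  \begin{equation*}
    m\geq 32\max\Big[\frac{s}{\delta^2},\frac{s\log N}{\mu^2}\Big]
    \quad\text{and}\quad C\leq\frac{1-\delta}{\mu}.
  \end{equation*}
  Let $w$ be a random vector of weights, which may depend on $A$, and put $\Omega(I,C)=\{|w_{I^c}|_\infty|(1/w)_I|_2\leq C\}$. Then $\Delta_w(Ax)=x$ with probability larger than
  \begin{equation*}
    1-2\exp\Big(-\frac{m\delta^2}{6}\Big)-\exp\Big(-\frac{\mu^2m}{16s}\Big)-\P\big[\Omega(I,C)^c\big].
  \end{equation*}
\end{theorem}

The simplification comes from measuring $(1/w)_I$ in $\ell_1$ rather than in $\ell_2$. This costs a factor $\sqrt s$, for which the assumption on $m$ has already paid. In exchange, the coordinates in $I$ can be treated separately. We are led to the following stronger statement, in which $\delta$ plays no role.

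\begin{theorem}
  \label{thm:l1}
  Let $I\subset\{1,\ldots,N\}$ have size $s\geq1$, let $L>0$, and suppose that
  \begin{equation}
    \label{eq:m}
    m\geq32\max\big[s,\,L^2\log N\big].
  \end{equation}
  With probability larger than $1-e^{-m/6}-e^{-m/(16L^2)}$, we have $\Delta_w(Ax)=x$ simultaneously for all $x$ supported in $I$ and all weights $w$ such that
  \begin{equation}
    \label{eq:weights}
    |w_{I^c}|_\infty\,|(1/w)_I|_1\leq L.
  \end{equation}
\end{theorem}

Theorem~\ref{thm:GL} follows by taking $L=\sqrt s/\mu$. When a bounded number of entries dominate $(1/w)_I$, so that its $\ell_1$ and $\ell_2$ norms are comparable, Theorem~\ref{thm:l1} saves a factor of order $s$ in front of $\log N$.

\subsection{Comparison with earlier arguments}

The proof in \cite{GL} characterizes exact recovery by duality and then uses the least-squares dual certificate of \cite{Fuchs,CRT}. Checking this certificate takes two estimates on the submatrix $A_I$ of columns indexed by $I$. One is an isometry bound, proved with an $\eps$-net and Bernstein's inequality. The other is an incoherence bound, proved with the vector-valued Khintchine inequality.

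For unweighted basis-pursuit, Cand\`es and Recht \cite{CR} and Ayaz and Rauhut \cite{AR} gave short analyses of the same certificate. Both use the independence of the multiplier $A_I(A_I^\top A_I)^{-1}\sgn(x_I)$ from the columns outside $I$. In the weighted problem, $\sgn(x_I)$ becomes $(\sgn(x)/w)_I$, and the independence is lost once $w$ comes from a first run of basis-pursuit. One can repair this by bounding Euclidean norms, using the estimate of Davidson and Szarek \cite{DS} on the least singular value of $A_I$. One can also obtain null space properties from Gordon's escape theorem \cite{Gordon}, as is done in \cite{RV} and, for weights given by a support estimate, in \cite{MS}. These tools can give better bounds on $m$, and we do not claim that \eqref{eq:m} is optimal. However, the standard proofs of both rest on Gaussian comparison inequalities and concentration of measure.

The proof below needs no optimality criterion and no singular value estimate, and it takes no supremum over a sphere. Its ingredients are classical. Bounding kernel vectors coordinate by coordinate is the method of the coherence bound of Donoho and Elad \cite{DE}, developed further by Shtok and Elad \cite{SE} and by Juditsky and Nemirovski \cite{JN}. Our test vectors are the normalized rows of the pseudo-inverse of $A_I$, so that \eqref{eq:identity} is the identity behind Tropp's exact recovery condition \cite{Tropp}. The chi-square law of the squared distance from one Gaussian column to the span of others is recalled in a footnote of \cite{CR}. Our contribution is the observation that, after the passage to \eqref{eq:weights}, these scalar facts give all of Theorem~\ref{thm:GL}, including weights that depend on $A$.

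\section{A remark on weighted soft-thresholding for matrix completion}
\label{sec:mc}

The second part of \cite{GL} concerns a matrix $A_0$ observed on a set $\Omega$ of entries. Let $\cP_\Omega$ set the other entries to zero, and let $\cP_\Omega^\perp(X)=X-\cP_\Omega(X)$. For a singular value decomposition $B=U\diag(\sigma_j)V^\top$ with $\sigma_1\geq\sigma_2\geq\cdots$, put $S_\lambda^w(B)=U\diag((\sigma_j-\lambda/w_j)_+)V^\top$. Theorem~4 of \cite{GL} asserts that, for $\tau>0$ and non-increasing weights, the equation
\begin{equation}
  \label{eq:fixed}
  (1+\tau)X=S_\lambda^w\big(\cP_\Omega^\perp(X)+\cP_\Omega(A_0)\big)
\end{equation}
has exactly one solution, and Theorem~5 there gives a rate of convergence to that solution. We do not reprove these two statements, because uniqueness can fail.

\begin{proposition}
  \label{prop:two}
  Let $A_0$ be the $2\times2$ matrix of ones, $\Omega=\{(1,1),(2,2)\}$, $\lambda=1$ and $w=(2,1)$. For every $\tau>0$, Equation~\eqref{eq:fixed} has at least two solutions.
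\end{proposition}

The step that breaks down is the non-expansiveness of $S_\lambda^w$ \cite[Proposition~3]{GL}. With the same $\lambda$ and $w$ and a small $\eps>0$, the nearby matrices $\diag(1+\eps,1)$ and $\diag(1,1+\eps)$ are sent to $\diag(\frac12+\eps,0)$ and $\diag(0,\frac12+\eps)$. This has no bearing on Theorem~\ref{thm:GL}.

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:cs}}

Let $g_1,\ldots,g_N$ be the columns of $\sqrt m\,A$. They are independent standard Gaussian vectors of $\R^m$. For $i\in I$, let $V_i$ be the orthogonal complement of $\{g_k:k\in I,\ k\neq i\}$, so that $\dim V_i>m-s$. The orthogonal projection of $g_i$ onto $V_i$ is almost surely non-zero. Denote its length by $\rho_i$ and its direction by $u_i$. Thus $u_i$ is a unit vector that depends only on $(g_k)_{k\in I}$, and
\begin{equation}
  \label{eq:u}
  \inr{u_i,g_i}=\rho_i,\qquad \inr{u_i,g_k}=0\quad\text{for }k\in I\setminus\{i\}.
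\end{equation}

\subsubsection{Proof of Theorem~\ref{thm:l1}}

We work on the event
\begin{equation*}
  \cE=\Big\{\rho_i>\frac{\sqrt m}{2}\ \ \forall i\in I\Big\}\cap
  \Big\{|\inr{u_i,g_j}|\leq\frac{\sqrt m}{2L}\ \ \forall i\in I,\ \forall j\notin I\Big\},
\end{equation*}
which involves neither $x$ nor $w$. Let $h\in\ker A$ be non-zero. Taking the inner product of $\sum_k h_kg_k=0$ with $u_i$ and using \eqref{eq:u}, we get
\begin{equation}
  \label{eq:identity}
  \rho_ih_i=-\sum_{j\notin I}\inr{u_i,g_j}h_j\qquad\text{for all }i\in I.
\end{equation}
Hence $h_{I^c}\neq0$, since otherwise $h=0$, and $|h_i|<|h_{I^c}|_1/L$ for all $i\in I$.

Now let $x$ be supported in $I$ and let $w$ satisfy \eqref{eq:weights}. If $w_{I^c}=0$, then $|x+h|_{1,w}=\infty>|x|_{1,w}$. Otherwise, by the triangle inequality,
\begin{equation*}
  |x+h|_{1,w}-|x|_{1,w}
  \geq\sum_{j\notin I}\frac{|h_j|}{w_j}-\sum_{i\in I}\frac{|h_i|}{w_i}
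  >|h_{I^c}|_1\Big(\frac{1}{|w_{I^c}|_\infty}-\frac{|(1/w)_I|_1}{L}\Big)\geq0.
\end{equation*}
So $x$ is the only minimizer of $|\cdot|_{1,w}$ on $x+\ker A$. The next lemma completes the proof.

\begin{lemma}
  Under \eqref{eq:m}, we have $\P[\cE^c]<e^{-m/6}+e^{-m/(16L^2)}$.
\end{lemma}

\begin{proof}
  A standard Gaussian variable $\xi$ satisfies $\E e^{-\xi^2/2}=2^{-1/2}<e^{-1/3}$ and $\P[|\xi|>t]\leq2e^{-t^2/2}$ for $t>0$.

  Since $g_i$ is independent of $V_i$, the variable $\rho_i^2$ is, conditionally on $V_i$, a sum of $\dim V_i>m-s$ independent copies of $\xi^2$. Markov's inequality for $e^{-\rho_i^2/2}$, together with $s<e^s$ and $s\leq m/32$, gives
  \begin{equation*}
    \sum_{i\in I}\P\Big[\rho_i^2\leq\frac m4\Big]
    \leq s\,e^{m/8}e^{-(m-s)/3}<e^{4s/3-5m/24}\leq e^{-m/6}.
  \end{equation*}
  For $j\notin I$, the unit vector $u_i$ is independent of $g_j$, so $\inr{u_i,g_j}$ has the law of $\xi$. As $2s(N-s)\leq N^2\leq e^{m/(16L^2)}$ by \eqref{eq:m},
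  \begin{equation*}
    \sum_{i\in I,\,j\notin I}\P\Big[|\inr{u_i,g_j}|>\frac{\sqrt m}{2L}\Big]
    \leq2s(N-s)\,e^{-m/(8L^2)}\leq e^{-m/(16L^2)}.\qedhere
  \end{equation*}
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:GL}}

Take $L=\sqrt s/\mu$. Then \eqref{eq:m} holds, because $\delta<1$. On $\Omega(I,C)$, the Cauchy--Schwarz inequality gives
\begin{equation*}
  |w_{I^c}|_\infty|(1/w)_I|_1\leq\sqrt s\,|w_{I^c}|_\infty|(1/w)_I|_2\leq\sqrt s\,C\leq L.
\end{equation*}
Theorem~\ref{thm:l1} covers all such weights at once. So, however $w$ depends on $A$, recovery fails with probability less than
\begin{equation*}
  e^{-m/6}+e^{-\mu^2m/(16s)}+\P\big[\Omega(I,C)^c\big],
\end{equation*}
and the first term is at most $2e^{-m\delta^2/6}$. \qed

\subsection{Proof for Section~\ref{sec:mc}}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
  Put $c=1/(2+4\tau)$, $v_\pm=(1,\pm1)^\top/\sqrt2$ and $X_\pm=2c\,v_\pm v_\pm^\top$. The matrix
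  \begin{equation*}
    B_\pm=\cP_\Omega^\perp(X_\pm)+\cP_\Omega(A_0)=\begin{pmatrix}1&\pm c\\ \pm c&1\end{pmatrix}
  \end{equation*}
  is positive definite, with distinct singular values $1+c$ and $1-c$ and leading singular vector $v_\pm$. The two thresholds are $1/2$ and $1$, so $S_\lambda^w(B_\pm)=(\frac12+c)v_\pm v_\pm^\top$. Since $\frac12+c=2c(1+\tau)$, the distinct matrices $X_+$ and $X_-$ both solve \eqref{eq:fixed}.
\end{proof}

\end{document}
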